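\documentclass[final]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A.\arabic{alemma}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathcal P_2(\R^n)}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\argmin}{\operatorname{argmin}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\KL}{\operatorname{KL}}

\begin{document}

\title[Inertial dynamics with memory in Wasserstein space]{Fast convex optimization in Wasserstein space via inertial dynamics with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The inertial system with Hessian driven damping of Attouch, Peypouquet and Redont has global solutions for every convex potential on a Hilbert space, and minimizes it at the rate $\mathcal O(t^{-2})$. On the Wasserstein space, Nesterov's dynamics becomes an equation of Euler or Vlasov type. For potentials such as the entropy, its rate is conditional on the existence of a regular global solution. We obtain an unconditional theory by writing the Hessian damped system as a gradient flow repelled by its own past, a formulation that involves distances only. For every lower semicontinuous potential on $\PP$ that is bounded below and convex along generalized geodesics, we construct global solutions. If $\alpha\ge3$ and a minimizer exists, every solution has the rate $\mathcal O(t^{-2})$, satisfies $\int t^2|\partial\phi|^2dt<+\infty$, and converges weakly to a minimizer. A variant with a single delay has the same rate, and its solution is always unique. For the relative entropy on a smooth uniformly convex domain, the original system is a well-posed accelerated Fokker--Planck equation. It converges to Nesterov's dynamics when the Hessian damping vanishes, for as long as the latter is smooth.
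\end{abstract}

\maketitle

\section*{Introduction}

Let $\phi$ be a proper lower semicontinuous convex function on a Hilbert space, and let $\alpha,\beta>0$. Attouch, Peypouquet and Redont \cite{APR} studied the equation
$$\ddot x+\frac\alpha t\dot x+\beta\nabla^2\phi(x)\dot x+\nabla\phi(x)=0,$$
which adds the Hessian damping of \cite{AABR} to the continuous version \cite{SBC} of Nesterov's method. They wrote it as a first-order system, meaningful without any smoothness:
$$\mbox{(g-DIN-AVD)}\qquad\left\{\begin{array}{l}
\dot x+\beta\partial\phi(x)-\big(\frac1\beta-\frac\alpha t\big)x+\frac1\beta y\ni0,\\[3pt]
\dot y-\big(\frac1\beta-\frac\alpha t+\frac{\alpha\beta}{t^2}\big)x+\frac1\beta y=0.\end{array}\right.$$
This system is as well posed as the gradient flow, and for $\alpha\geq3$ it improves the rate of the values from $\mathcal O(t^{-1})$ to $\mathcal O(t^{-2})$. When $\beta=0$, on the contrary, a nonsmooth potential produces shocks.

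We show that this way of avoiding shocks does not need a linear structure. Our main object is the space $\PP$ of probability measures with finite second moment, with the Wasserstein distance $d=W_2$. Its convex potentials include the relative entropy with respect to a log-concave measure, the porous medium energies and the congestion constraint $\rho\le1$. None of them is smooth.

The variable $y$ is, up to a factor, an average of the past positions $x(s)$ with respect to an explicit probability measure $\kappa_t$. Scalar products can be expressed through distances by
$$\langle z,w\rangle_x:=\tfrac12\big(d^2(x,z)+d^2(x,w)-d^2(z,w)\big),$$
which equals $\langle z-x,w-x\rangle$ in a Hilbert space. Thus (g-DIN-AVD) amounts to the following inequality, required for all $w\in\dom\phi$:
$$\boxed{\ \frac{d}{dt}\frac{d^2(x(t),w)}2+\beta\big(\phi(x(t))-\phi(w)\big)\le\Big(\frac1\beta-\frac\alpha t\Big)\int\langle x(s),w\rangle_{x(t)}\,\kappa_t(ds).\ }$$
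We call it (m-DIN-AVD), where m stands for memory. It makes sense in any metric space.

\medskip
Acceleration in $\PP$ has been approached in two ways.

In continuous time, Taghvaei and Mehta \cite{TM} and Wang and Li \cite{WL} derived the analogue of the case $\beta=0$. In the form given in \cite{WL}, it is the damped compressible Euler system
\begin{equation}\label{euler}
\partial_t\rho+\dv(\rho\nabla S)=0,\qquad \partial_tS+\frac12|\nabla S|^2+\frac\alpha tS+\frac{\delta\phi}{\delta\rho}=0 .
\end{equation}
Its regular solutions have the rate $\mathcal O(t^{-2})$, but such systems develop shocks. Chen, Li, Tse and Wright \cite{CLTW} point out the lack of a well-posedness theory, and pass to phase space; see also \cite{TLG}. The existence theory \cite{AG} to which they refer needs pointwise bounds on the gradient of $\phi$, which exclude the three examples above. For free energies containing an entropy term, kinetic Langevin equations give a different, stochastic, mechanism of acceleration \cite{Mon}. A variational notion of Newtonian motion in metric spaces, based on upper gradient-Hessian pairs, is proposed in \cite{FKS}.

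In discrete time, existence is not an obstacle, and proximal gradient methods with rate $\mathcal O(k^{-2})$ were recently obtained in \cite{UFFFI,NNP}. One can also lift the problem to a Hilbert space of transport maps from a fixed reference measure, as in \cite{NNP}, and apply the Hilbertian theory. The resulting dynamics depends on the reference measure, and its first-order part is in general not the Wasserstein gradient flow.

\medskip
Let $\phi$ be a proper lower semicontinuous function on $\PP$ which attains its minimum and is convex along generalized geodesics, the standard hypothesis for gradient flows \cite{AGS}. We prove the following (Theorems \ref{T:exist}, \ref{T:fast}, \ref{T:conv}, \ref{T:o}, \ref{T:sc}, \ref{T:delay}, \ref{T:FP} and \ref{T:limit}).
\begin{itemize}
\item (m-DIN-AVD) has a global solution for all data of finite energy.
\item For $\alpha\ge3$, every solution converges weakly to a minimizer, and
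$$\phi(x(t))-\min\phi=\mathcal O(t^{-2}),\qquad\int_{t_0}^\infty t^2|\partial\phi|^2(x(t))\,dt<+\infty,$$
with explicit constants independent of $n$. The rate is $o(t^{-2})$ for $\alpha>3$. If $\phi$ is $\mu$-convex, a constant viscosity gives an exponential rate of order $\sqrt\mu$. These estimates hold in every metric space of nonnegative curvature.
\item If the memory is replaced by a single delay, the solution is unique for every $\phi$, and the rate $\mathcal O(t^{-2})$ persists.
\item For the relative entropy on a smooth uniformly convex domain, with positive H\"older data, (m-DIN-AVD) itself has a unique solution. It solves a Fokker--Planck equation whose extra drift is an average of optimal transport maps. As $\beta\to0$, it converges to the solution of \eqref{euler} on any interval where the latter is smooth.
\end{itemize}
The coefficient $\beta$ of the potential is constant, so the gain does not come from a change of time. We do not prove uniqueness for (m-DIN-AVD) with an arbitrary potential.

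Several tools are borrowed. Evolution variational inequalities come from \cite{AGS}; see \cite{CHS} for extensions beyond gradient flows. Negative squared distances to earlier states appear in the BDF2 schemes of \cite{MP,GNT}. Our Lyapunov functions for (m-DIN-AVD) are modelled on those of \cite{APR}. The main new step is to find a kinetic energy which obeys the Hilbertian identities exactly, although no velocity vector is available. It is a double integral over the past, and its sign is given by the curvature inequality of Lang--Schroeder \cite{LS} and Sturm \cite{St}.

\section{The dynamics in a metric space}\label{S:metric}

Unless otherwise stated, we assume that:
\begin{itemize}
\item $(X,d)$ is a complete metric space;
\item $\phi:X\to\R\cup\{+\infty\}$ is proper, lower semicontinuous and bounded below, and is normalized by $\inf\phi=0$;
\item $\beta>0$, and $a(t)=\alpha/t$ with $\alpha>0$ and $t\ge t_0>\alpha\beta$;
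\item $x_0\in\dom\phi$ and $y_0\in X$.
\end{itemize}
Subsections \ref{SS:def} and \ref{SS:lyap} and Section \ref{S:exist} also apply, unchanged, to a constant viscosity $a\in\,]0,1/\beta[$. We write $|\dot x|$ for the metric derivative of a curve, and
$$|\partial\phi|(x)=\limsup_{w\to x}\frac{(\phi(x)-\phi(w))^+}{d(x,w)}$$
for the slope. If $\nu,\nu'$ are finite positive measures with compact support in $X$, we set $\langle\nu,\nu'\rangle_x=\iint\langle z,z'\rangle_x\,\nu(dz)\nu'(dz')$. The triangle inequality gives $|\langle z,w\rangle_x|\le d(x,z)\,d(x,w)$.

\subsection{Definition and existence of solutions}\label{SS:def}

The function $c(t)=\frac1\beta-a(t)$ is positive and nondecreasing. Put $\omega(s)=c(\max\{s,t_0\})e^{s/\beta}$, and define the probability measure
\begin{equation}\label{kappa}
\kappa_t(ds)=\frac{\dot\omega(s)}{\omega(t)}\,ds\quad\mbox{on }]-\infty,t].
\end{equation}
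If $g$ is constant on $]-\infty,t_0[$ and continuous on $[t_0,+\infty[$, then
\begin{equation}\label{avg}
\frac d{dt}\int g\,d\kappa_t=\gamma(t)\Big(g(t)-\int g\,d\kappa_t\Big),\qquad \gamma=\frac1\beta+\frac{\dot c}{c}.
\end{equation}
A continuous curve $x:[t_0,+\infty[\to X$ is always extended by $x(s)=y_0$ for $s<t_0$. The choice $y_0=x_0$ means starting at rest. We write
$$f(t)=\phi(x(t)),\quad h_w(t)=\tfrac12d^2(x(t),w),\quad \nu_t=c(t)\,x_\#\kappa_t,\quad Q(t,w)=\langle\nu_t,\delta_w\rangle_{x(t)}.$$

\begin{definition}
A solution of (m-DIN-AVD) with data $(x_0,y_0)$ is a locally absolutely continuous curve $x:[t_0,+\infty[\to X$, with $x(t_0)=x_0$, $|\dot x|\in L^2_{loc}([t_0,+\infty[)$ and $f\in L^1_{loc}([t_0,+\infty[)$, such that for every $w\in\dom\phi$
\begin{equation}\label{evi}
\dot h_w(t)+\beta\big(f(t)-\phi(w)\big)\le Q(t,w)\quad\mbox{for a.e. }t>t_0.
\end{equation}
The delayed system (d-DIN-AVD) is defined in the same way, with $y_0=x_0$ and with \eqref{kappa} replaced by $\kappa_t=\frac12(\delta_t+\delta_{t-2\beta})$.
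\end{definition}

In the delayed system, the lag $t-s$ has the same first two moments as the exponential law of mean $\beta$. In both systems $Q$ is continuous.

\begin{lemma}\label{L:basic}
Let $x$ be a solution of either system.
\begin{itemize}
\item[(i)] For every $t>t_0$ and $w\in\dom\phi$, the upper right and upper left Dini derivatives of $h_w$ at $t$ are at most $Q(t,w)-\beta(f(t)-\phi(w))$.
\item[(ii)] $f$ is locally absolutely continuous on $[t_0,+\infty[$, and for a.e. $t$
$$|\dot x|^2(t)+\beta\dot f(t)\le\limsup_{r\downarrow t}\frac{Q(r,x(t))}{r-t}.$$
\item[(iii)] If $x'$ is another solution, with right-hand side $Q'$, then for a.e. $t$
$$\frac d{dt}\frac12d^2(x(t),x'(t))\le Q(t,x'(t))+Q'(t,x(t)).$$
\end{itemize}
\end{lemma}

\begin{proof}
For (i), average \eqref{evi} over $[t,t+\varepsilon]$ or $[t-\varepsilon,t]$, and use the lower semicontinuity of $f$ and the continuity of $Q(\cdot,w)$ at $t$.

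By \cite[Lemma 4.3.4]{AGS}, the derivative in (iii) is a.e. bounded by the sum of the upper left Dini derivative in the first curve and the upper right Dini derivative in the second. Apply (i) to each of them. The terms containing $\phi$ cancel, and (iii) follows.

On a bounded interval, $|Q(t,w)|\le Cd(x(t),w)$. Hence, whenever $|\dot x|(t)$ exists, (i) gives
$$\beta(f(t)-\phi(w))\le(|\dot x|(t)+C)\,d(x(t),w)\quad\mbox{for all }w\in\dom\phi.$$
The global slope $\sup_{w\ne x}(\phi(x)-\phi(w))^+/d(x,w)$ is therefore square integrable along the curve. It is a strong upper gradient \cite[Theorem 1.2.5]{AGS}, so $f$ is absolutely continuous. Continuity at $t_0$ follows from the same bound with $w=x_0$ and from lower semicontinuity. Finally, integrate \eqref{evi} over $[t,t+\varepsilon]$ with $w=x(t)$, divide by $\varepsilon^2/2$, and let $\varepsilon\to0$. This proves (ii).
\end{proof}

\begin{proposition}
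Let $X$ be a Hilbert space and let $\phi$ be convex. Then $x$ solves {\rm(m-DIN-AVD)} if and only if it is the first component of the strong solution of {\rm(g-DIN-AVD)} with $x(t_0)=x_0$ and $y(t_0)=\beta c(t_0)y_0$.
\end{proposition}

\begin{proof}
Set $\bar x(t)=\int x\,d\kappa_t$, so that $Q(t,w)=c\langle x-\bar x,x-w\rangle$. By Lemma \ref{L:basic}(i), \eqref{evi} means that $c(x-\bar x)-\dot x\in\beta\partial\phi(x)$ a.e. By \eqref{avg}, $y=\beta c\bar x$ is the solution of $\dot y=(c+\beta\dot c)x-y/\beta$ with the given initial value. These are the two lines of (g-DIN-AVD). The integrability of $|\dot x|^2$ and $f$ for strong solutions is proved in \cite[Section 4]{APR}.
\end{proof}

A function $\phi$ on $\PP$ is \emph{convex along generalized geodesics} if, for all $z,w_0,w_1\in\dom\phi$, there are random vectors $Z,W_0,W_1$ with these laws such that $(Z,W_0)$ and $(Z,W_1)$ are optimal couplings and
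$$\phi\big({\rm law}((1-s)W_0+sW_1)\big)\le(1-s)\phi(w_0)+s\phi(w_1)\qquad(0\le s\le1).$$
This covers convex potential and interaction energies, internal energies satisfying McCann's condition, relative entropies with respect to log-concave measures, and their sums \cite[Sections 9.3 and 9.4]{AGS}. The next theorem is proved in Section \ref{S:exist}.

\begin{theorem}\label{T:exist}
Let $X=\PP$ and let $\phi$ be convex along generalized geodesics. For all $x_0\in\dom\phi$ and $y_0\in X$, {\rm(m-DIN-AVD)} has a solution on $[t_0,+\infty[$. So does {\rm(d-DIN-AVD)}, for all $x_0\in\dom\phi$.
\end{theorem}

\subsection{Kinetic energy and Lyapunov analysis}\label{SS:lyap}

In the rest of this section, $x$ is a solution of (m-DIN-AVD), and $X$ satisfies
$$\mbox{(NC)}\qquad\sum_{i,j}\lambda_i\lambda_j\langle z_i,z_j\rangle_z\ge0\quad\mbox{for all }z,z_1,\dots,z_k\in X\mbox{ and }\lambda_1,\dots,\lambda_k\ge0.$$
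For geodesic spaces, (NC) characterizes nonnegative curvature in the sense of Alexandrov \cite{LS,St}. It holds in $\PP$. Indeed, glue optimal couplings $(Z,Z_i)$ of $z$ and $z_i$. Since $d^2(z_i,z_j)\le\E|Z_i-Z_j|^2$,
\begin{equation}\label{glue}
\langle z_i,z_j\rangle_z\ge\E\,(Z_i-Z)\cdot(Z_j-Z).
\end{equation}
By approximation, (NC) gives $\|\nu\|_z^2:=\langle\nu,\nu\rangle_z\ge0$ for every finite positive measure $\nu$ with compact support. Part of the Cauchy--Schwarz inequality survives.

\begin{lemma}\label{L:CS}
If $\nu$ has mass $m$, then for all $z,w\in X$
$$-\|\nu\|_z\,d(z,w)\le\langle\nu,\delta_w\rangle_z\le\|\nu\|_z\,d(z,w)+\frac m2d^2(z,w).$$
\end{lemma}

\begin{proof}
We may assume $m=1$. Put $D=d(z,w)$. The lower bound follows from $\|\nu+s\delta_w\|_z^2\ge0$ for all $s\ge0$. Expanding the definitions gives
$$2\langle\nu,\delta_w\rangle_z=\|\nu\|_z^2+D^2-\|\nu\|_w^2.$$
The lower bound thus reads $\|\nu\|_w\le\|\nu\|_z+D$. Exchanging $z$ and $w$, we get $\|\nu\|_z-\|\nu\|_w\le D$. Hence $\|\nu\|_z^2-\|\nu\|_w^2\le2D\|\nu\|_z$, which is the upper bound.
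\end{proof}

We define the \emph{kinetic energy} by
$$K(t)=\tfrac12\|\nu_t\|^2_{x(t)}.$$
Given $w\in X$, we write $q_w(t)=Q(t,w)$. By Lemma \ref{L:CS},
\begin{equation}\label{qlow}
q_w\ge-2\sqrt{Kh_w}.
\end{equation}
In the smooth Hilbertian case, $K=\frac12\|u\|^2$ and $q_w=\langle u,x-w\rangle$, where $u=\dot x+\beta\nabla\phi(x)$. The functions $p$ and $\sigma$ below are then $\langle u,\dot x\rangle$ and $\beta\|\nabla\phi(x)\|$.

\begin{proposition}\label{P:id}
The functions $K$ and $q_w$ are locally absolutely continuous. There are functions $p$ and $\sigma\ge0$, independent of $w$, such that almost everywhere
\begin{gather}
\dot K=cp-\frac2\beta K,\qquad \dot q_w=c\dot h_w+p-\frac1\beta q_w,\qquad \beta\dot f=2K-p-\sigma^2,\label{ids}\\
\beta|\partial\phi|(x(t))\le\sigma(t).\label{slope}
\end{gather}
\end{proposition}

\begin{proof}
Set
$$H_t(w)=\int h_w\,d\kappa_t,\qquad A(t)=H_t(x(t)),\qquad \bar A(t)=\int H_t(x(s))\,\kappa_t(ds).$$
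Then
\begin{equation}\label{KA}
K=c^2\big(A-\tfrac12\bar A\big),\qquad Q(t,w)=c\big(h_w+A-H_t(w)\big).
\end{equation}
By \eqref{avg}, $\partial_tH_t(w)=\gamma(h_w-H_t(w))$ and $\frac d{dt}\bar A=2\gamma(A-\bar A)$. Since $H_t$ is Lipschitz on bounded sets, $A$ is locally absolutely continuous. Define $p=c(\dot A+\gamma A)$. Differentiating \eqref{KA}, and using $\gamma-\dot c/c=1/\beta$, we get the first two identities in \eqref{ids}.

Fix $t>t_0$ at which $\dot A$, $\dot f$ and $|\dot x|$ exist. As $r\to t$ and $w\to x(t)$ jointly, we have
$$h_w(r)-h_w(t)=o(r-t),\qquad H_r(w)-H_t(w)=-(r-t)\gamma(t)A(t)+o(r-t),$$
and $Q(t,w)\to0$. Therefore
\begin{equation}\label{expand}
Q(r,w)=Q(t,w)+(r-t)p(t)+o(r-t).
\end{equation}
Since $Q(s,x(s))=0$ for all $s$, the choices $w=x(t)$ and $w=x(r)$ give
\begin{equation}\label{expand2}
Q(r,x(t))=(r-t)p(t)+o(r-t),\qquad Q(t,x(r))=-(r-t)p(t)+o(r-t).
\end{equation}
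Lemma \ref{L:basic}(ii) yields $|\dot x|^2+\beta\dot f\le p$. Integrating \eqref{evi} over $[t-\varepsilon,t]$ with $w=x(t)$, and dividing by $\varepsilon^2/2$, gives the opposite inequality. Thus
\begin{equation}\label{chain}
|\dot x|^2+\beta\dot f=p.
\end{equation}

Now add a point of the near future to the memory: let $\nu^\varepsilon=\nu_t+\varepsilon^{-1}\delta_{x(t+\varepsilon)}$. By \eqref{expand2},
$$0\le\|\nu^\varepsilon\|_{x(t)}^2\longrightarrow2K-2p+|\dot x|^2=:\sigma^2\qquad(\varepsilon\downarrow0).$$
Together with \eqref{chain}, this is the third identity.

To prove \eqref{slope}, fix $\eta>0$. Let $w\to x(t)$ in $\dom\phi\setminus\{x(t)\}$, and set $\varepsilon=d(x(t),w)/\eta$. Integrate \eqref{evi} over $[t,t+\varepsilon]$, using \eqref{expand} and
$$h_w(t+\varepsilon)-h_w(t)=\tfrac12d^2(x(t),x(t+\varepsilon))-\langle x(t+\varepsilon),w\rangle_{x(t)}.$$
After division by $\varepsilon$, we obtain
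$$\beta(f(t)-\phi(w))\le\langle\nu^\varepsilon,\delta_w\rangle_{x(t)}+\frac\varepsilon2\big(p-|\dot x|^2-\beta\dot f\big)+o(\varepsilon).$$
The middle term vanishes by \eqref{chain}. By Lemma \ref{L:CS}, the first is at most $\sigma\eta\varepsilon+\frac12\eta^2\varepsilon+o(\varepsilon)$. Dividing by $\eta\varepsilon$ gives $\beta|\partial\phi|(x(t))\le\sigma+\eta/2$, and $\eta$ is arbitrary.
\end{proof}

Put $b=\beta c=1-\beta a$, a nondecreasing function. From \eqref{ids},
\begin{equation}\label{energy}
\dot K+b\dot f=-2aK-c\sigma^2,\qquad\mbox{and so}\qquad\frac d{dt}\Big(f+\frac Kb\Big)\le-\frac{\sigma^2}\beta.
\end{equation}

\subsection{Decay of the values and of the slope for $\alpha\ge3$}

Let $x^*\in\argmin\phi$, and write $h=h_{x^*}$, $q=q_{x^*}$. By \eqref{evi},
$$\ell:=q-\dot h-\beta f\ge0.$$
For $\lambda\in[2,\alpha-1]$, set $P_\lambda(t)=t(t-\beta(\alpha-\lambda))$ and
$$\mathcal E_\lambda=P_\lambda f+t^2K+\lambda tq+\lambda(\alpha-1)h.$$
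By \eqref{qlow},
\begin{equation}\label{Elow}
\mathcal E_\lambda\ge P_\lambda f+\big(t\sqrt K-\lambda\sqrt h\big)^2\ge0.
\end{equation}
Differentiate $\mathcal E_\lambda$ with the help of \eqref{ids}. The terms in $p$ cancel, because $P_\lambda/\beta=t^2c+\lambda t$. The terms in $\dot h$ and $q$ add up to $\lambda(t/\beta-1)(\dot h-q)$. We are left with
\begin{equation}\label{dE}
\dot{\mathcal E}_\lambda=\big[(2-\lambda)t+\beta(2\lambda-\alpha)\big]f-2(\alpha-1-\lambda)tK-\frac{P_\lambda}\beta\sigma^2-\lambda\Big(\frac t\beta-1\Big)\ell.
\end{equation}

\begin{theorem}\label{T:fast}
Let $X$ satisfy {\rm(NC)}, let $\alpha\ge3$ and $x^*\in\argmin\phi$. Every solution of {\rm(m-DIN-AVD)} is bounded and satisfies
$$\phi(x(t))-\min\phi\le\frac{\alpha\,\mathcal E_2(t_0)}{t^2},\qquad \beta\int_{t_0}^\infty t^2|\partial\phi|^2(x(t))\,dt\le\alpha\,\mathcal E_2(t_0).$$
If $y_0=x_0$, then $\mathcal E_2(t_0)\le t_0^2(\phi(x_0)-\min\phi)+(\alpha-1)d^2(x_0,x^*)$.
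\end{theorem}

\begin{proof}
For $t\ge\alpha\beta$ we have $P_2\ge2t^2/\alpha$. As $4-\alpha\le1$, \eqref{Elow} and \eqref{dE} give
\begin{equation}\label{dE2}
\dot{\mathcal E}_2+\frac{2t^2}{\alpha\beta}\sigma^2+2\Big(\frac t\beta-1\Big)\ell\le\beta f\le\frac{\alpha\beta}{2t^2}\mathcal E_2.
\end{equation}
The integral of $\alpha\beta/(2t^2)$ over $[t_0,+\infty[$ is at most $1/2$. Hence $\mathcal E_2\le2\mathcal E_2(t_0)$, which gives the bound on $f$. Integrating \eqref{dE2}, we get $\int t^2\sigma^2dt\le\alpha\beta\,\mathcal E_2(t_0)$, and \eqref{slope} gives the bound on the slope.

Since $\dot h\le q$, we have $t\dot h+(\alpha-1)h\le\frac12\mathcal E_2\le\mathcal E_2(t_0)$, so $h$ is bounded. Finally, $K(t_0)=q(t_0)=0$ when $y_0=x_0$.
\end{proof}

\subsection{Convergence of the trajectories, and a better rate for $\alpha>3$}

To include $\alpha=3$, we subtract the energies attached to two minimizers. This idea is due to Jang and Ryu \cite{JR}; see also \cite{BFN}, and \cite{Resc} for Hessian damping in Hilbert spaces.

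\begin{theorem}\label{T:conv}
Let $X=\PP$, let $\phi$ be convex along generalized geodesics with $\argmin\phi\ne\emptyset$, and let $\alpha\ge3$. Every solution of {\rm(m-DIN-AVD)} converges to a minimizer in the distance $W_r$, for each $r\in[1,2[$.
\end{theorem}

\begin{proof}
For any minimizer, \eqref{dE2} shows that $\mathcal E_2$ has a limit and that $q-\dot h=\beta f+\ell$ is integrable. Let $w,w'$ be minimizers, and set
$$g(t)=h_w(t)-h_{w'}(t)-\int_t^\infty\big[(q_w-\dot h_w)-(q_{w'}-\dot h_{w'})\big]ds.$$
Then $\dot g=q_w-q_{w'}$. Subtracting the two energies shows that $t\dot g+(\alpha-1)g$ has a limit. Multiplying by $t^{\alpha-2}$ and integrating, we see that $g$ has a limit. Hence so does $h_w-h_{w'}$.

The trajectory is bounded for $W_2$, and therefore relatively compact for $W_r$. Closed geodesically convex subsets of $\PP$ are stable under narrow limits of bounded sequences \cite{NS}. Applied to the sublevel sets of $\phi$, this shows that every cluster point is a minimizer. Let $w,w'$ be two cluster points. By Lemma \ref{A:opial}(i), $h_w-h_{w'}$ tends to $-\frac12d^2(w,w')$ along one sequence of times, and to $\frac12d^2(w,w')$ along another. Thus $w=w'$.
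\end{proof}

\begin{theorem}\label{T:o}
Let $X$ satisfy {\rm(NC)}, let $\argmin\phi\ne\emptyset$ and $\alpha>3$. Then $\phi(x(t))-\min\phi=o(t^{-2})$ and $K(t)=o(t^{-2})$.
\end{theorem}

\begin{proof}
Take $\lambda\in\,]2,\alpha-1[$ in \eqref{dE}. Since $f$ is integrable and $\mathcal E_\lambda\ge0$, both $tf$ and $tK$ are integrable. The function $F=f+K/b$ is nonincreasing by \eqref{energy}. Hence $\frac38t^2F(t)\le\int_{t/2}^tsF(s)\,ds\to0$.
\end{proof}

\subsection{Strongly convex potentials}

We say that $\phi$ is $\mu$-convex if any $w_0,w_1\in\dom\phi$ are joined by a constant speed geodesic $(w_s)$ such that
$$\phi(w_s)\le(1-s)\phi(w_0)+s\phi(w_1)-\frac\mu2s(1-s)d^2(w_0,w_1).$$

\begin{theorem}\label{T:sc}
Let $X$ satisfy {\rm(NC)}, and let $\phi$ be $\mu$-convex with minimizer $x^*$, where $0<\beta\sqrt\mu\le1/2$. Let $\lambda\in[\sqrt{\mu/2},\sqrt\mu[$ be the positive root of $\lambda^2=(1-\beta\lambda)\mu$. With the constant viscosity $a=2\lambda$, every solution starting at rest satisfies
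$$\phi(x(t))-\min\phi\le\Big(\phi(x_0)-\min\phi+\frac\mu2d^2(x_0,x^*)\Big)e^{-\lambda(t-t_0)}.$$
\end{theorem}

\begin{proof}
We first show that, almost everywhere,
\begin{equation}\label{evimu}
\dot h+\beta f+\beta\mu h\le q.
\end{equation}
Fix $t$ at which $\dot h$ exists. We may assume $x(t)\ne x^*$. Let $(w_s)$ be a geodesic as above from $x(t)$ to $x^*$. The measure $(1-s)\delta_{x(t)}+s\delta_{x^*}$ has norm zero at $w_s$. The lower bound in Lemma \ref{L:CS} then gives, for every $z$,
$$d^2(z,w_s)\ge(1-s)d^2(z,x(t))+sd^2(z,x^*)-s(1-s)d^2(x(t),x^*).$$
Consequently $Q(t,w_s)\le sq(t)$. Moreover $d(x(r),w_s)\ge d(x(r),x^*)-d(w_s,x^*)$, with equality at $r=t$. So the upper right derivative of $h_{w_s}$ at $t$ is at least $s\dot h(t)$. Apply Lemma \ref{L:basic}(i) to $w_s$, divide by $s$, and let $s\to0$. This gives \eqref{evimu}.

Put $B=1-\beta\lambda=\beta(c+\lambda)$ and $\mathcal L=Bf+K+\lambda q+\lambda^2h$. By \eqref{qlow}, $\mathcal L\ge Bf$. By \eqref{ids} and \eqref{evimu},
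$$\dot{\mathcal L}\le-2\lambda K+\frac\lambda\beta(B\dot h-q)\le-\lambda\big(2K+\lambda q+Bf+B\mu h\big)\le-\lambda\mathcal L.$$
It remains to note that $\mathcal L(t_0)=B(f(t_0)+\mu h(t_0))$.
\end{proof}

\section{Global existence in the Wasserstein space}\label{S:exist}

We prove Theorem \ref{T:exist} for both memories at once. The sublevel sets of $\phi$ need not be compact, and \eqref{evi} is not stable under weak convergence. The main point is therefore to show that no second moment escapes to infinity.

\subsection{Freezing the memory}

We use the following result \cite[Theorems 4.0.4 and 11.2.1]{AGS}. Let $\psi$ be proper, lower semicontinuous, bounded below by a quadratic function of the distance to a point, and $\lambda$-convex along generalized geodesics for some $\lambda\in\R$. Then each point of $\dom\psi$ is the origin of a curve $x$ such that
$$\dot h_w+\lambda h_w+\psi(x)\le\psi(w)\ \mbox{ a.e.},\qquad \psi(x(t))+\int_s^t|\dot x|^2=\psi(x(s)),$$
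for all $w\in\dom\psi$ and all $s\le t$.

For each $z$, the function $-\frac12d^2(\cdot,z)$ is $(-1)$-convex along the interpolation defined by any coupling \cite[Theorem 7.3.2]{AGS}. Hence, if $\nu$ has compact support and mass $m$, the result applies with $\lambda=-m$ to
$$\psi_\nu=\beta\phi-\frac12\int d^2(\cdot,z)\,\nu(dz).$$
The corresponding inequality is exactly $\dot h_w+\beta(\phi(x)-\phi(w))\le\langle\nu,\delta_w\rangle_x$.

Let $t_k=t_0+k/N$. We define $x^N$ inductively: on $[t_k,t_{k+1}]$ it follows the flow of $\psi_\nu$, with $\nu=c(t_k)\,x^N_\#\kappa_{t_k}$. Thus $x^N$ satisfies \eqref{evi} with right-hand side
$$Q_N(t,w)=c(t_k)\int\langle x^N(s),w\rangle_{x^N(t)}\,\kappa_{t_k}(ds),\qquad t_k\le t<t_{k+1}.$$
The diameter of $x^N(]-\infty,t])$ is at most $R(t)=d(x_0,y_0)+\int_{t_0}^t|\dot x^N|$. Summing the energy identities, and using $c\le1/\beta$, we get
$$\beta\phi(x^N(t))+\int_{t_0}^t|\dot x^N|^2\le\beta\phi(x_0)+\frac1\beta\int_{t_0}^tR\,|\dot x^N|.$$
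By the inequalities of Young and Gronwall, $\int_{t_0}^T|\dot x^N|^2$ and $\sup_{[t_0,T]}\phi(x^N)$ are bounded independently of $N$, for each $T$.

\subsection{Passing to the limit}

Closed balls of $\PP$ are compact for $W_1$, and the curves $x^N$ are equicontinuous for $d$. Let $M$ denote the second moment. By Ascoli's theorem, along a subsequence, and locally uniformly in time,
$$x^N(t)\to x(t)\mbox{ in }W_1,\qquad M(x^N(t))\to M(x(t))+\Delta(t),$$
and $d^2(x^N(t),x^N(s))\to\Gamma(t,s)$. We may also assume that $|\dot x^N|$ converges weakly in $L^2_{loc}$. Since $d$ is lower semicontinuous for $W_1$, the curve $x$ is absolutely continuous for $d$, with $|\dot x|\in L^2_{loc}$. The defect $\Delta$ is continuous and nonnegative, and it vanishes for $t\le t_0$. By Lemma \ref{A:opial},
\begin{gather}
d^2(x^N(s),w)\to d^2(x(s),w)+\Delta(s)\quad\mbox{for each }w,\label{def1}\\
\Gamma(t,s)\le d^2(x(t),x(s))+2\Delta(t)+2\Delta(s).\label{def2}
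\end{gather}
By equicontinuity, the convergence in \eqref{def1} is uniform for $s\le T$.

The proof of Lemma \ref{L:basic}(iii) applies away from the grid points. It gives
$$\frac12d^2(x^N(t),x^{N'}(t))\le\int_{t_0}^t\big[Q_N(r,x^{N'}(r))+Q_{N'}(r,x^N(r))\big]dr.$$
Let $N'\to\infty$, and then $N\to\infty$. By \eqref{def1}, the left-hand side tends to $\Delta(t)$. On the right, the frozen memories converge to $\kappa_r$. This convergence is in total variation for \eqref{kappa}. It is narrow for the delay, where the integrands are continuous on $\R$. Using \eqref{def1} twice, we find that each of the two terms tends to
$$\frac{c(r)}2\int\big[\Gamma(r,s)-d^2(x(r),x(s))+\Delta(r)-\Delta(s)\big]\kappa_r(ds).$$
By \eqref{def2} and dominated convergence,
$$\Delta(t)\le\int_{t_0}^tc(r)\Big(3\Delta(r)+\int\Delta\,d\kappa_r\Big)dr\le\frac4\beta\int_{t_0}^t\max_{s\le r}\Delta(s)\,dr.$$
Gronwall's lemma yields $\Delta=0$. By \eqref{def1} and equicontinuity, $x^N\to x$ locally uniformly for $d$. Hence $Q_N\to Q$, and $\phi\circ x$ is locally bounded. Fatou's lemma allows us to pass to the limit in the integrated form of \eqref{evi}. This proves Theorem \ref{T:exist}.\qed

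\section{The delayed system: uniqueness for every potential}\label{S:delay}

Let $x,x'$ be two solutions of the same system, and let $D(t)=d(x(t),x'(t))$. Lemma \ref{L:basic}(iii) reads
\begin{equation}\label{compare}
\frac d{dt}\frac{D^2(t)}2\le c(t)\int\big[D^2(t)+\Pi(t,s)\big]\kappa_t(ds),
\end{equation}
where
$$2\Pi(t,s)=d^2(x(t),x(s))+d^2(x'(t),x'(s))-d^2(x'(t),x(s))-d^2(x(t),x'(s)).$$
In a Hilbert space $|\Pi(t,s)|\le D(t)D(s)$, but this fails under positive curvature. A delay makes such an estimate unnecessary.

\begin{theorem}\label{T:delay}
Let $X=\PP$ and let $\phi$ be convex along generalized geodesics. For each $x_0\in\dom\phi$, {\rm(d-DIN-AVD)} has a unique solution. It depends continuously on $x_0$, locally uniformly in time. If $\alpha\ge3$ and $x^*\in\argmin\phi$, then
$$\phi(x(t))-\min\phi\le\frac{t_0^2(\phi(x_0)-\min\phi)+(\alpha-1)d^2(x_0,x^*)}{t^2}.$$
\end{theorem}

\begin{proof}
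Existence is part of Theorem \ref{T:exist}. In \eqref{compare}, the atom $s=t$ contributes zero. For the other atom, the triangle inequality gives, on $[t_0,T]$,
$$\frac d{dt}D^2(t)\le C\big(D^2(t)+D(t-2\beta)+D^2(t-2\beta)\big),$$
with $C$ independent of $x'$. Uniqueness and continuous dependence follow from Gronwall's lemma on successive intervals of length $2\beta$.

For the rate, the substitution $t\to t/\beta$, $\phi\to\beta^2\phi$ reduces us to $\beta=1$, so that $tc(t)=t-\alpha$. Put $h=h_{x^*}$ and $I(t)=\int_{t-2}^t|\dot x|^2$. Then $d^2(x(t),x(t-2))\le2I(t)$. Lemma \ref{L:basic}(ii) gives $|\dot x|^2+\dot f\le\frac c2d(x(t),x(t-2))|\dot x|$. From this and \eqref{evi},
$$\dot f+\frac12|\dot x|^2\le\frac{c^2}4I,\qquad \dot h+f\le\frac c2\Big(\int_{t-2}^t\dot h+I\Big).$$
Multiply these inequalities by $t^2$ and $2t$, and add them:
\begin{equation}\label{delay1}
\frac d{dt}(t^2f)+\frac{t^2}2|\dot x|^2+2t\dot h\le\Big(\frac{(t-\alpha)^2}4+t-\alpha\Big)I+(t-\alpha)\int_{t-2}^t\dot h.
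\end{equation}
For $s\in[t-2,t]$, let
$$B_t(s)=\int_t^{s+2}(r-\alpha)\,dr,\qquad G_t(s)=\frac12\int_t^{s+2}(r-\alpha)^2dr,$$
and define
$$\mathcal E(t)=t^2f(t)+2(\alpha-1)h(t)+\int_{t-2}^t\Big[\Big(\frac{G_t}2+B_t\Big)|\dot x|^2+B_t\dot h\Big]ds.$$
Both weights vanish at $s=t-2$, and their derivatives in $t$ cancel the right-hand side of \eqref{delay1}. The terms in $\dot h(t)$ cancel because $B_t(t)=2(t-\alpha+1)$. Therefore
$$\dot{\mathcal E}\le\frac12\big(G_t(t)+2B_t(t)-t^2\big)|\dot x|^2=\frac12\Big((t-\alpha+3)^2-\frac{11}3-t^2\Big)|\dot x|^2\le0.$$
Since $x$ is constant before $t_0$, $\mathcal E(t_0)$ is the numerator in the statement.

It remains to prove $\mathcal E\ge t^2f$. Fix $t$, and let $\varrho(s)=d(x(s),x^*)$. Then $\dot h=\varrho\dot\varrho$ and $|\dot\varrho|\le|\dot x|$. We have $B_t'\ge0$ and $(\varrho(s)-\varrho(t))^2\le2\int_s^t\dot\varrho^2$. An integration by parts on $[t-2,t]$ gives
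$$\int B_t\,(\varrho-\varrho(t))\dot\varrho=-\frac12\int B_t'\,(\varrho-\varrho(t))^2\ge-\int B_t\dot\varrho^2.$$
Also $B_t(s)^2\le2(s+2-t)G_t(s)$, by the Cauchy--Schwarz inequality. Hence the integral in $\mathcal E$ is at least
$$\int\Big(\frac{G_t}2\dot\varrho^2+\varrho(t)B_t\dot\varrho\Big)\ge-\frac{\varrho^2(t)}2\int\frac{B_t^2}{G_t}\ge-4h(t).$$
Since $2(\alpha-1)\ge4$, the proof is complete.
\end{proof}

\section{Uniqueness for (m-DIN-AVD). An accelerated Fokker--Planck equation}\label{S:FP}

\subsection{A weak-strong principle}

Let $X=\PP$, and let $F\subset\R^n$ be a closed convex set which carries the data and all the measures of $\dom\phi$. We call a pair of measures on $F$ \emph{$L$-regular} if it has an optimal coupling $(Y,Z)$ with $Z=\nabla\psi(Y)$ and $Y=\nabla\chi(Z)$, where $\psi,\chi$ are convex on $F$ and have $L$-Lipschitz gradients.

\begin{proposition}\label{P:ws}
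Let $x$ solve {\rm(m-DIN-AVD)}. Suppose that $(x(t),x(s))$ is $L$-regular for all $t\in[t_0,T]$ and $s\le t$. Then any solution $x'$, with data $(x_0',y_0')$, satisfies
$$\max_{[t_0,T]}d(x,x')\le C\big(d(x_0,x_0')+d(y_0,y_0')\big),$$
where $C$ depends only on $L$, $\beta$ and $T-t_0$.
\end{proposition}

\begin{proof}
Let $\mathcal C(z,w)=\frac12(M(z)+M(w)-d^2(z,w))$. This is the maximum of $\E\,Z\cdot W$ over all couplings of $z$ and $w$. We have
$$\Pi(t,s)=\mathcal C(x'(t),x(s))+\mathcal C(x(t),x'(s))-\mathcal C(x(t),x(s))-\mathcal C(x'(t),x'(s)).$$
Let $(Y,Z)$ be the regular coupling of $x(t)$ and $x(s)$. Glue to it $Y'$ of law $x'(t)$ and $Z'$ of law $x'(s)$, so that $(Y,Y')$ and $(Z,Z')$ are optimal. By Fenchel's inequality and $\psi^*(Z)=Y\cdot Z-\psi(Y)$,
$$\mathcal C(x'(t),x(s))\le\E\psi(Y')+\E\psi^*(Z)\le\E\,Y'\cdot Z+\frac L2D^2(t).$$
Likewise, $\mathcal C(x(t),x'(s))\le\E\,Y\cdot Z'+\frac L2D^2(s)$. Finally $\mathcal C(x'(t),x'(s))\ge\E\,Y'\cdot Z'$. Thus
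$$\Pi(t,s)\le-\E\,(Y'-Y)\cdot(Z'-Z)+\frac L2\big(D^2(t)+D^2(s)\big)\le\frac{L+1}2\big(D^2(t)+D^2(s)\big).$$
Insert this in \eqref{compare}, and apply Gronwall's lemma to $\max_{s\le t}D^2(s)$.
\end{proof}

\subsection{The relative entropy}\label{SS:KL}

Let $\Omega\subset\R^n$ be a bounded, smooth, uniformly convex domain. Let $\pi=e^{-V}$ be a probability density on $\Omega$, where $V$ is convex and smooth on $\overline\Omega$. Take
$$\phi(\rho)=\KL(\rho\,|\,\pi)=\int_\Omega\rho\log\frac\rho\pi,$$
with the value $+\infty$ unless $\rho$ is a density on $\Omega$. We now write $\rho_t$ for $x(t)$, $\rho[g]$ for $\int g\rho$, and $\|\cdot\|$ for the norm of $L^2(\rho_t)$. Let $T_{t,s}$ be the optimal map from $\rho_t$ to $\rho_s$.

\begin{theorem}\label{T:FP}
Let $x_0,y_0$ be positive H\"older continuous probability densities on $\overline\Omega$. Then {\rm(m-DIN-AVD)} has a unique solution, and the stability estimate of Proposition \ref{P:ws} holds on every bounded interval. The solution is positive and H\"older continuous on each $[t_0,T]\times\overline\Omega$. It is a weak solution, with zero total flux through $\partial\Omega$, of
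\begin{equation}\label{FP}
\partial_t\rho+\dv(\rho u)=\beta\dv(\nabla\rho+\rho\nabla V),\qquad u_t=\Big(\frac1\beta-\frac\alpha t\Big)\int(\id-T_{t,s})\,\kappa_t(ds).
\end{equation}
For $\alpha\ge3$,
$$\KL(\rho_t\,|\,\pi)\le\frac{\alpha\,\mathcal E_2(t_0)}{t^2},\qquad\beta\int_{t_0}^\infty t^2\Big\|\nabla\log\frac{\rho_t}\pi\Big\|^2dt\le\alpha\,\mathcal E_2(t_0).$$
\end{theorem}

\begin{proof}
Take any solution. By \cite[Theorem 8.3.1 and Propositions 8.4.5--8.4.6]{AGS}, it satisfies $\partial_t\rho+\dv(\rho v)=0$ in $\R^n$, for a field $v$ with the following properties at a.e. $t$: $\|v_t\|=|\dot x|(t)$; $v_t$ is a limit in $L^2(\rho_t)$ of gradients of test functions; and $d(\rho_{t+\varepsilon},(\id+\varepsilon v_t)_\#\rho_t)=o(\varepsilon)$.

Fix such a $t$ and $\zeta\in C_c^\infty(\Omega;\R^n)$. For small $\eta\in\R$, let $w=(\id+\eta\zeta)_\#\rho_t$. We estimate the three terms of Lemma \ref{L:basic}(i).

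First, a change of variables gives
$$\phi(w)-\phi(\rho_t)=\eta\,\rho_t[\nabla V\cdot\zeta-\dv\zeta]+o(\eta).$$

Next, let $T$ be the optimal map from $\rho_t$ to $w$. Since $h_w(t-\varepsilon)\le\frac12\|\id-\varepsilon v_t-T\|^2+o(\varepsilon)$, the upper left derivative of $h_w$ is at least
$$\rho_t[v_t\cdot(\id-T)]=-\eta\,\rho_t[v_t\cdot\zeta]+o(\eta).$$
To check this equality, replace $v_t$ by the gradient of a test function $g$. Both integrals are then $(\rho_t-w)[g]+\mathcal O(\eta^2)$. The general case follows by density, since $\|T-\id\|\le|\eta|\,\|\zeta\|$.

Finally, let $\psi_s$ be a Kantorovich potential from $\rho_t$ to $\rho_s$. It is Lipschitz uniformly in $s$, and $\nabla\psi_s=\id-T_{t,s}$. By duality, $\frac12d^2(w,\rho_s)-\frac12d^2(\rho_t,\rho_s)\ge(w-\rho_t)[\psi_s]$. Dominated convergence gives
$$Q(t,w)\le-\eta\,\rho_t[u_t\cdot\zeta]+o(\eta).$$

Using both signs of $\eta$ in Lemma \ref{L:basic}(i), we conclude that
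$$\rho_t[(u_t-v_t)\cdot\zeta]=\beta\rho_t[\nabla V\cdot\zeta-\dv\zeta].$$
Hence $\rho_t\in W^{1,1}(\Omega)$. With $\xi=\nabla\rho/\rho+\nabla V$, we have
\begin{equation}\label{uv}
v=u-\beta\xi,\qquad\beta\|\xi\|\le\beta|\partial\phi|(\rho_t)\le\sigma .
\end{equation}
Here the first inequality follows from the expansion of $\phi(w)$ and $d(\rho_t,w)\le|\eta|\,\|\zeta\|$. This proves \eqref{FP}, and the rates follow from Theorem \ref{T:fast}.

The drift is bounded: $|u|\le{\rm diam}(\Omega)/\beta$. By Lemma \ref{A:par}, $\rho$ is positive and H\"older continuous on $[t_0,T]\times\overline\Omega$. We now use Caffarelli's global regularity theorem \cite{Caf} (see also \cite{CLW}). It states that the Brenier potential between two positive H\"older densities on $\overline\Omega$ is $C^2$ up to the boundary, with a bound depending only on $\Omega$ and on the lower bounds and H\"older norms of the densities. Hence all the pairs $(\rho_t,\rho_s)$ with $s\le t\le T$ are $L$-regular for one $L$. Proposition \ref{P:ws} gives uniqueness and stability.
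\end{proof}

\section{The limit $\beta\to0$}\label{S:limit}

In a curved space, (m-DIN-AVD) is not defined through a covariant second-order equation. We show that it nevertheless has the expected limit. We keep the setting of Subsection \ref{SS:KL}, and fix $\alpha>0$ and $0<t_0<T$.

\begin{theorem}\label{T:limit}
Let $(\bar\rho,S)$ be a smooth solution, on $[t_0,T]\times\overline\Omega$, of
$$\partial_t\bar\rho+\dv(\bar\rho\nabla S)=0,\qquad\partial_tS+\frac12|\nabla S|^2+\frac\alpha tS+\log\frac{\bar\rho}\pi=0.$$
Assume that $\bar\rho_t$ is a positive probability density, that $\nabla S$ is tangent to $\partial\Omega$, and that $S_{t_0}=0$. Let $\rho^\beta$ solve {\rm(m-DIN-AVD)} with $x_0=y_0=\bar\rho_{t_0}$. There is a constant $C$ such that, for all small $\beta$,
$$\sup_{t_0\le t\le T}\Big(\KL(\rho_t^\beta\,|\,\bar\rho_t)+\int_\Omega|u_t^\beta-\nabla S_t|^2\rho_t^\beta\Big)\le C\beta.$$
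\end{theorem}

\begin{proof}
We adapt the relative energy method \cite{Daf}. We drop the superscript $\beta$. All constants are independent of $\beta$, and $b=1+\mathcal O(\beta)$, $\dot b=\mathcal O(\beta)$.

\smallskip\noindent\emph{Uniform bounds.} By \eqref{energy}, $f$ and $K$ are bounded, and $\int\sigma^2dt\le C\beta$. By \eqref{glue}, $\|u\|^2\le2K$, so $\|v\|\le C+\sigma$ by \eqref{uv}. In the notation of Proposition \ref{P:id}, $\frac d{dt}\bar A=\gamma(2K/c^2-\bar A)$ and $\bar A(t_0)=0$. Thus $\bar A\le C\beta^2$, and $A\le C\beta^2$ by \eqref{KA}.

For a smooth function $g$, define
\begin{align*}
m_t(g)&=c\int(\rho_t-\rho_s)[g]\,\kappa_t(ds),\\
j_t(g)&=c\int\rho_t\big[g\circ T_{t,s}-g-\nabla g\cdot(T_{t,s}-\id)\big]\kappa_t(ds).
\end{align*}
Then
\begin{equation}\label{mj}
\rho_t[u\cdot\nabla g]=m_t(g)+j_t(g),\qquad|j_t(g)|\le C_g\,cA\le C_g'\,\beta.
\end{equation}

\smallskip\noindent\emph{The relative energy.} Put $G=\frac12|\nabla S|^2$, $\Lambda=\log(\bar\rho/\pi)$, and
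$$\mathcal R=K+bf-m_t(S)+\rho_t[G-\Lambda].$$
Then $\mathcal R(t_0)\le0$. By \eqref{mj},
\begin{equation}\label{Rlow}
\mathcal R\ge\tfrac12\|u-\nabla S\|^2+\KL(\rho_t\,|\,\bar\rho_t)-C\beta.
\end{equation}
From \eqref{energy}, \eqref{avg}, \eqref{uv} and \eqref{mj}, we compute
\begin{align*}
\tfrac d{dt}(K+bf)&=-2aK-c\sigma^2+\mathcal O(\beta),\\
\tfrac d{dt}m_t(S)&=m_t(\partial_tS)+c\,\rho_t[v\cdot\nabla S]-\tfrac1\beta m_t(S)\\
&=m_t(\partial_tS-aS)+c\,j_t(S)-b\,\rho_t[\xi\cdot\nabla S],\\
\tfrac d{dt}\rho_t[G-\Lambda]&=\rho_t\big[\partial_t(G-\Lambda)+u\cdot\nabla(G-\Lambda)\big]+\mathcal O(\sigma).
\end{align*}
The equations and the boundary condition satisfied by $(\bar\rho,S)$ give
\begin{gather*}
\partial_tS-aS=-G-2aS-\Lambda,\qquad\partial_tG=-\nabla S\cdot\nabla(G+\Lambda)-2aG,\\
\rho_t[\xi\cdot\nabla S]=\rho_t[\nabla V\cdot\nabla S-\dv\nabla S]=\rho_t[\partial_t\Lambda+\nabla S\cdot\nabla\Lambda].
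\end{gather*}
Substitute these relations and use \eqref{mj}. Up to $\mathcal O(\beta)$, the terms in $\Lambda$ cancel, and those in $a$ add up to $-2a(K-\rho_t[u\cdot\nabla S]+\rho_t[G])\le0$. Hence
$$\dot{\mathcal R}\le\rho_t[(2u-\nabla S)\cdot\nabla G]-c\,j_t(S)-c\sigma^2+C\sigma+C\beta.$$
Set $J(t)=\rho_t[(v-\nabla S)\cdot\nabla G]$ and $N(t)=\|v-\nabla S\|^2$. Since $\|u-v\|\le\sigma$ and $C\sigma-c\sigma^2\le C'\beta$,
\begin{equation}\label{dR}
\dot{\mathcal R}\le\rho_t[\nabla S\cdot\nabla G]+2J-c\,j_t(S)+C\beta.
\end{equation}

\smallskip\noindent\emph{The memory produces the convection term.} Extend $S_t$ to $\R^n$ with uniformly bounded derivatives. Extend $S$, $v$, $J$ and $N$ by zero for $t<t_0$. On $\overline\Omega$, the fields $\nabla S$ and $\nabla G$ remain Lipschitz in time. For $s=t-\theta$ with $\theta>0$, let
$$Z=T_{t,s}-\id+\theta\nabla S_t,\qquad\Theta=\theta\int_s^t(1+\|v_r\|^2)\,dr.$$
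We have $d^2(\rho_t,\rho_s)\le\theta\int_s^t\|v_r\|^2dr\le\Theta$. For $g=S$ or $g=G$, Taylor's formula and the continuity equation give
\begin{align*}
\rho_t[\nabla g_t\cdot(T_{t,s}-\id)]&=(\rho_s-\rho_t)[g_t]+\mathcal O(\Theta)=-\int_s^t\rho_r[v_r\cdot\nabla g_r]\,dr+\mathcal O(\Theta),\\
\theta\,\rho_t[\nabla g_t\cdot\nabla S_t]&=\int_s^t\rho_r[\nabla g_r\cdot\nabla S_r]\,dr+\mathcal O(\Theta).
\end{align*}
Add these two lines for $g=G$. Then expand $\|Z\|^2$ and use them for $g=S$. We obtain
\begin{equation}\label{Z}
\rho_t[\nabla G\cdot Z]=-\int_s^tJ+\mathcal O(\Theta),\qquad\|Z\|^2\le\theta\int_s^tN+C\theta\Theta.
\end{equation}
A Taylor expansion of $S$ around the point $\id-\theta\nabla S$ gives
$$S\circ T_{t,s}-S-\nabla S\cdot(T_{t,s}-\id)=\frac{\theta^2}2\nabla S\cdot\nabla G-\theta\,\nabla G\cdot Z+\mathcal O(\theta^3+\theta^4+|Z|^2).$$

By \eqref{kappa}, $c^2\kappa_t(ds)=(1+\mathcal O(\beta))\beta^{-3}e^{-\theta/\beta}d\theta$, uniformly in $\theta$. Since $c^2A$ is bounded, omitting the factor $1+\mathcal O(\beta)$ changes $c\,j_t(S)$ by $\mathcal O(\beta)$. Let
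$$k(r)=\beta^{-3}\int_r^\infty\theta e^{-\theta/\beta}d\theta\quad(r\ge0),\qquad\mbox{so that}\qquad\int_r^\infty k=\Big(2+\frac r\beta\Big)e^{-r/\beta}.$$
Integrate the last expansion, using \eqref{Z} and $\beta^{-3}\int_0^\infty\frac12\theta^2e^{-\theta/\beta}d\theta=1$. We find
$$\big|c\,j_t(S)-\rho_t[\nabla S\cdot\nabla G]-k*J\big|\le C\,k*N+C\beta+\frac C{\beta^3}\int_0^\infty(\theta\Theta+\theta^4)e^{-\theta/\beta}d\theta.$$
Since $\int_{t_0}^T\Theta\,dt\le C\theta^2$, the time integral of the last term is $\mathcal O(\beta)$.

\smallskip\noindent\emph{Conclusion.} Insert this estimate in \eqref{dR}, and integrate:
$$\mathcal R(t)\le\int_{t_0}^t(2J-k*J)+C\int_{t_0}^tN+C\beta.$$
We have $|J|\le C(1+\sigma)$ and $\int\sigma^2\le C\beta$. By the Cauchy--Schwarz inequality,
$$\int_{t_0}^t(2J-k*J)=\int_{t_0}^tJ(r)\Big(2+\frac{t-r}\beta\Big)e^{-(t-r)/\beta}dr=\mathcal O(\beta).$$
By \eqref{uv} and \eqref{Rlow}, $N\le4\mathcal R+2\sigma^2+C\beta$. Gronwall's lemma now gives $\mathcal R\le C\beta$, and \eqref{Rlow} completes the proof.
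\end{proof}

\section{Conclusions}

Written with memory, the Hessian damped system of \cite{APR} uses only the distance and the values of the potential. Nonnegative curvature then plays two roles. It makes the repulsion from the past a semiconvex perturbation of $\phi$, which gives existence. It also makes the kinetic energy nonnegative, which gives the rates. No upper bound on the curvature is needed, and this is why the theory applies to $\PP$.

Two questions remain open.
\begin{itemize}
\item Is the solution of (m-DIN-AVD) unique for every potential that is convex along generalized geodesics? This is true for $n=1$, where $\mathcal P_2(\R)$ is a closed convex subset of a Hilbert space. For $n\ge2$, we have proved it only under the hypothesis of Proposition \ref{P:ws}.
\item The constants in the estimate of the values in Theorem \ref{T:fast} stay bounded as $\beta\to0$, for data at rest. Which equation do the limit curves satisfy after the first shock of \eqref{euler}?
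\end{itemize}

\section*{Appendix}

Part (i) of the first lemma is a finite-dimensional form of the Opial property of \cite{NS}.

\begin{alemma}\label{A:opial}
Let $z_k\to z$ and $z_k'\to z'$ in $W_1$, with $M(z_k)\to M(z)+\Delta$ and $M(z_k')\to M(z')+\Delta'$, all these numbers being finite. Then
\begin{itemize}
\item[(i)] $d^2(z_k,w)\to d^2(z,w)+\Delta$ for every $w\in\PP$;
\item[(ii)] $\limsup_kd^2(z_k,z_k')\le d^2(z,z')+2\Delta+2\Delta'$.
\end{itemize}
\end{alemma}

\begin{proof}
With $\mathcal C$ as in Proposition \ref{P:ws}, (i) says that $\mathcal C(z_k,w)\to\mathcal C(z,w)$. If $w$ is supported in the ball of radius $R$ centered at the origin, gluing gives $|\mathcal C(z_k,w)-\mathcal C(z,w)|\le R\,W_1(z_k,z)$. The general case follows by density, since $|\mathcal C(z_k,w)-\mathcal C(z_k,w')|\le\sqrt{M(z_k)}\,d(w,w')$.

For (ii), let $(Z,Z')$ be an optimal coupling of $z$ and $z'$. On one probability space, glue to it $W_1$-optimal couplings $(Z,Z_k)$ and $(Z',Z_k')$. Then $Z_k-Z$ tends to $0$ in $L^1$ and is bounded in $L^2$, so it tends to $0$ weakly in $L^2$. Hence $\E|Z_k-Z|^2\to\Delta$. The same holds for $Z_k'$, with $\Delta'$. It follows that
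\begin{align*}
\E|Z_k-Z_k'|^2&=\E|Z-Z'|^2+\E|(Z_k-Z)-(Z_k'-Z')|^2+o(1)\\
&\le d^2(z,z')+2\Delta+2\Delta'+o(1).\qedhere
\end{align*}
\end{proof}

\begin{alemma}\label{A:par}
Let $\Omega$ be bounded, smooth and convex, and let $B$ be a bounded measurable vector field on $[t_0,T]\times\Omega$. Let $\rho\in L^1(t_0,T;W^{1,1}(\Omega))$ be a narrowly continuous curve of probability densities such that
$$\frac d{dt}\int_\Omega g\rho=-\int_\Omega(\beta\nabla\rho+\rho B)\cdot\nabla g\qquad\mbox{for all }g\in C^\infty(\overline\Omega).$$
If $\rho_{t_0}$ is positive and H\"older continuous on $\overline\Omega$, then so is $\rho$ on $[t_0,T]\times\overline\Omega$.
\end{alemma}

\begin{proof}
This linear problem has a variational solution $\tilde\rho\in L^2(t_0,T;H^1)\cap C([t_0,T];L^2)$ with the same initial value. The Neumann heat semigroup $(U_r)$ with diffusion coefficient $\beta$ satisfies $\|\nabla U_rg\|_\infty\le Cr^{-1/2}\|g\|_\infty$. Test the equation for $\rho-\tilde\rho$ against $U_{t-s}g$, with $g\in C_c^\infty(\Omega)$. This gives
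$$\|\rho_t-\tilde\rho_t\|_{L^1}\le C\int_{t_0}^t(t-s)^{-1/2}\|\rho_s-\tilde\rho_s\|_{L^1}ds,$$
and hence $\rho=\tilde\rho$.

After flattening the boundary locally and reflecting evenly, $\rho$ is a variational solution of a uniformly parabolic equation in divergence form, with bounded measurable coefficients. Such solutions are locally bounded and H\"older continuous, up to the initial time when the datum is H\"older \cite[Chapter III, \S\S8 and 10]{LSU}. In particular, $\rho$ is positive for $t$ close to $t_0$. Harnack's inequality \cite{AS} gives positivity at later times.
\end{proof}

\end{document}
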